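\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{assumption}[definition]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Hull}{\mathcal{H}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\vc}{\operatorname{vc}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\vr}{\operatorname{vr}}
\newcommand{\conv}{\operatorname{conv}}

\title{Nearly tight bounds on the complexity of cover spaces in inverse robust optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse robust optimization fixes a budget on the objective and looks for a decision together with the largest set of scenarios that it covers. The sets are taken from a cover space, which for computations has finitely many design variables. With one uncertain parameter and convex data, intervals are as good as all Borel sets.

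In this article, we determine how far such a reduction extends to $m\ge2$ parameters. We consider problems that are convex in the uncertainty and cover spaces that are chosen before the problem data, and we measure a cover space by its VC dimension. For the volume, the dimension needed to secure a fraction $\rho$ of the optimum is $(1-\rho^{2/m})^{-(m-1)/2}$, up to factors polynomial in $m$ and $\ln\frac1{1-\rho}$. For the Gaussian measure and optimal values above a fixed level, we find the exact exponential rate of the coverage that dimension $e^{\alpha m}$ can guarantee. For a centered log-concave distribution and an additive error $\delta\in[2^{-m},1/8]$, the required dimension lies between $(c\sqrt m/\delta)^{(m-1)/2}$ and $(Cm/\delta)^{(m-1)/2}$, and both ends occur. Convex hulls of scenarios attain all upper bounds. We close with examples in which a cover space of polynomial dimension that contains the balls selects a decision with exponentially small true coverage, although a coverage of $0.99$ is possible.
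\end{abstract}

\section{Introduction}

A robust decision is only as good as the uncertainty set it protects against. Classical robust optimization takes this set as an input and reports the resulting loss in the objective \cite{BEN,BS}. In applications it is often easier to name an acceptable loss than a suitable set. Several authors have therefore made the set a variable of the problem, see Chassein and Goerigk \cite{CG} and Zhang et al.\ \cite{Zhang}.

Berthold, Heller and Seidel \cite{BHS} gave a general form of this idea, the \emph{inverse robust optimization problem (IROP)}. It maximizes a \emph{merit function}, such as volume or probability, over the members of a \emph{cover space} that some decision can cover within the budget. The resilience radius and the radius of robust feasibility correspond to cover spaces of one fixed shape. The advantage of the general concept is that it allows much richer families, up to the Borel $\sigma$-algebra.

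To compute a solution, the authors pass to cover spaces with finitely many \emph{design variables}. In their example with one normally distributed parameter this costs nothing, since convexity reduces the Borel sets to intervals \cite[Section~5.3]{BHS}. In high dimension, particular shapes are known to carry little probability, see e.g.\ \cite{RRS}. This leaves open whether a better designed cover space of moderate size could do substantially better.

In this article, we answer this question for problems that are convex in the uncertain parameter $u\in\R^m$, $m\ge2$. The cover space is fixed before the instance, but it is otherwise arbitrary and may contain nonconvex sets. We measure it by its Vapnik--Chervonenkis (VC) dimension. For polynomial descriptions, this is at most the number of design variables times a logarithmic factor.

Our main construction works for all merit functions with a radially non-increasing density. Given radii $r<R$ and a cover space of dimension somewhat below $(1-r^2/R^2)^{-(m-1)/2}$, it produces a jointly convex problem with one decision variable. The best decision covers almost all of the ball of radius $R$, while the cover space achieves no more than the ball of radius $r$. If the cover space contains the balls, then the decisions it selects cover no scenario outside the smaller ball.

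We then show that convex hulls of finitely many scenarios nearly match this bound. For the volume, the two bounds differ only by polynomial factors in $m$ and in the logarithm of the inverse accuracy. For the Gaussian measure and instances whose optimal value exceeds a fixed level, they have the same exponential rate. For a fixed additive error of at most $1/8$, the required dimension is $m^{m/4}e^{O(m)}$ under the Gaussian measure, and no centered log-concave distribution has a smaller exponent than $m/4$.

The article is organized as follows. Section~\ref{sec:model} introduces the complexity of a cover space, and Section~\ref{sec:lower} contains the lower bound. In Section~\ref{sec:upper} we match it for different merit functions. Section~\ref{sec:comparison} relates the results to earlier work on the approximation of convex sets. Examples follow in Section~\ref{sec:examples}, and we end with some open questions.

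\section{Cover spaces and their complexity}\label{sec:model}

We use the setting of \cite{BHS} with uncertainty set $\R^m$, $m\ge2$, and nominal scenario $0$. An \emph{instance} consists of a compact set $X\subseteq\R^n$, continuous functions $f,g:X\times\R^m\to\R$ and a budget $\epsilon\ge0$. The nominal problem $\min\{f(x,0):x\in X,\ g(x,0)\le0\}$ is assumed to be feasible, and $f^*$ is its value. A decision $x$ covers the scenarios
\[
K(x):=\{u\in\R^m: f(x,u)\le f^*+\epsilon,\ g(x,u)\le0\}.
\]
A cover space $\W$ is a family of Borel sets, and our merit functions $V$ are absolutely continuous measures. The IROP is
\[
\OPT(\W):=\sup\{V(W): x\in X,\ W\in\W,\ 0\in W\subseteq K(x)\},
\]
where $\sup\emptyset:=0$. For the Borel $\sigma$-algebra we write $\OPT$, so that $\OPT=\sup\{V(K(x)):0\in K(x)\}$.

\begin{assumption}\label{ass:convex}
The functions $f(x,\cdot)$ and $g(x,\cdot)$ are convex for every $x\in X$.
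\end{assumption}

We call such instances \emph{convex}. Their sets $K(x)$ are closed and convex. Conversely, every closed convex set $K\ni0$ occurs, with $X=\{0\}$, $f=0$ and $g=\operatorname{dist}(\cdot,K)$. We look for one cover space that serves all convex instances. If it could depend on the instance, the choice $\{K(x):x\in X\}$ would merely restate the problem.

Throughout, $c$ and $C$ denote positive absolute constants whose values may change. The Euclidean unit ball is $B$, and $\sigma$ is the uniform probability measure on its boundary $S$. The standard Gaussian measure is $\gamma$. We put $\nu(A):=\vol(A)/\vol(B)$ and call $\vr(A):=\nu(A)^{1/m}$ the volume radius of $A$.

\textbf{Design variables.} Section~3 of \cite{BHS} considers the sets $W(d)=\{u:v(u,d)\le0\}$ with $d\in D\subseteq\R^k$ and $v$ continuous in $u$. The number $k$ alone does not restrict such a family. Indeed, enumerate the convex hulls $P_1,P_2,\dots$ of $0$ and finitely many rational points, put $v(u,j)=\operatorname{dist}(u,P_j)$ and interpolate linearly in $d$. Then $k=1$ and $\OPT(\W)=\OPT$ for all convex instances. We need a measure that also accounts for $v$.

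\begin{definition}
The \emph{VC dimension} $\vc(\W)$ is the supremum of the sizes of finite sets $F\subseteq\R^m$ such that every subset of $F$ has the form $F\cap W$ with $W\in\W$.
\end{definition}

Suppose that $u\in W(d)$ is a Boolean combination of $b$ polynomial equations and inequalities in $(u,d)$ of degree at most $\Delta$. Goldberg and Jerrum \cite{GJ} proved that
\begin{equation}\label{eq:GJ}
\vc(\W)\le2k\log_2(8e\Delta b).
\end{equation}
Lower bounds on $\vc(\W)$ are thus lower bounds on the number of design variables.

\textbf{Scenario hulls.} Our positive results use the cover spaces
\[
\Hull_N:=\{\conv\{0,d_1,\dots,d_N\}: d_1,\dots,d_N\in\R^m\}.
\]
For a convex instance the constraints of the IROP then only have to be checked at $N+1$ scenarios. By Carath\'eodory's theorem and Cramer's rule, membership of $u$ is decided by the signs of the minors of the matrix with columns $(1,0),(1,d_1),\dots,(1,d_N),(1,u)$. There are at most $(N+3)^{m+1}$ minors. Hence \eqref{eq:GJ} gives the following bound, which is due to Kupavskii \cite{Kup}:
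\begin{equation}\label{eq:hull}
\vc(\Hull_N)\le Cm^2N\ln(2N).
\end{equation}

\textbf{Known results.} We rely on the following theorems.
\begin{itemize}
\item[(K1)] \emph{Haussler's packing bound} \cite{Hau}. Let $\mu$ be a Borel probability measure, $\vc(\W)\le q$ with $q\ge1$, and $0<\vartheta<1$. There is a subfamily $\W'$ with at most $e(q+1)(2e/\vartheta)^q\le(30/\vartheta)^q$ members such that every $W\in\W$ has an \emph{approximant} $W'\in\W'$ with $\mu(W\triangle W')\le\vartheta$.
\item[(K2)] \emph{Urysohn's inequality} \cite{Sch}. A non-empty compact convex set $P$ with support function $h_P$ satisfies $\vr(P)\le\int_Sh_P\,d\sigma$.
\item[(K3)] \emph{Macbeath's theorem} \cite{Mac}. If the convex hull of $N$ points of $B$ has volume at least $\rho\vol(B)$, then every convex body $K$ contains $N$ points whose convex hull has volume at least $\rho\vol(K)$.
\item[(K4)] \emph{Nets for halfspaces} \cite{HW,BEHW}. Let $\mu$ be a probability measure on a closed set $K\subseteq\R^m$ and $0<\eta\le1/2$. Some set of at most $C\frac m\eta\ln\frac1\eta$ points of $K$ meets every closed halfspace of measure at least $\eta$.
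\item[(K5)] \emph{Borell's reverse hypercontractive inequality} \cite{Bor}. Let $U,U'$ be jointly Gaussian, each with law $\gamma$, with cross-covariance $\lambda\,\mathrm{Id}$ and $|\lambda|<1$. Then $\Prob(U\in A,\,U'\in A)\ge\gamma(A)^{2/(1-|\lambda|)}$ for all Borel sets $A$. The case $\lambda<0$ follows from the two-set form applied to $A$ and $-A$.
\end{itemize}

Our bounds are expressed by the functions
\[
\Lambda(s):=(1-s^2)^{-(m-1)/2},\qquad \ell(s):=\ln\frac{2m}{1-s}\qquad(0\le s<1).
\]

\begin{lemma}\label{lem:cap}
Let $0\le s<1$.
\begin{itemize}
\item[(a)] The cap $\{\theta\in S:\theta_1\ge s\}$ has $\sigma$-measure between $1/(2m\Lambda(s))$ and $1/\Lambda(s)$.
\item[(b)] If $0\le s'\le s$ and $1-s'\le(1+\frac2m)(1-s)$, then $\Lambda(s)\le e\Lambda(s')$.
\end{itemize}
\end{lemma}
\begin{proof}
The cap projects onto an $(m-1)$-dimensional ball of radius $\sqrt{1-s^2}$. The area of $S$ is $m\vol(B)$, which is at most $2m$ times the volume of the $(m-1)$-dimensional unit ball. This gives the lower bound in (a). The convex hull of the cap lies in the ball of radius $\sqrt{1-s^2}$ around $se_1$. The upper bound follows because surface area is monotone on convex bodies. For (b), note that $1-s'^2\le(1+\frac2m)(1-s^2)$.
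\end{proof}

\section{A lower bound for all cover spaces}\label{sec:lower}

By (K2), a set that is narrow in most directions has small volume. We first show that, for the members of a given cover space, it suffices to test a short list of directions.

\begin{lemma}\label{lem:urysohn}
Let $\vc(\W)\le q$ with $q\ge1$, and let $0<\eta<1$ and $0<\xi\le1/2$. There are $N\le Cqm\eta^{-1}\ln(1/\xi)$ unit vectors $\theta_1,\dots,\theta_N$ with the following property. If $x\in[0,1]$, $W\in\W$ and
\[
W\subseteq\{u\in B:\langle\theta_i,u\rangle\le x\text{ for }i=1,\dots,N\},
\]
then $\vr(W)\le x+\eta(1-x)+3\xi$.
\end{lemma}
\begin{proof}
We discard the members of $\W$ that are not contained in $B$. Put $M:=(3/\xi)^m$ and $\vartheta:=\xi^m/M$. Let $\W'$ be given by (K1) for the measure $\nu$ on $B$. For $W'\in\W'$ and $x\in[0,1]$ define
\[
A(W',x):=\{\theta\in S:\nu(\{u\in W':\langle\theta,u\rangle>x\})\le\vartheta\}.
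\]
The measure in this definition is continuous in $(\theta,x)$. Hence the sets $A(W',x)$ are closed and increase with $x$, and $A(W',x)=\bigcap_{x'>x}A(W',x')$ for $x<1$. Moreover, $A(W',1)=S$. Let
\[
x(W'):=\inf\{x\in[0,1]:\sigma(A(W',x))>1-\eta\}.
\]
Then $\sigma(A(W',x))\ge1-\eta$ for all $x\ge x(W')$. The increasing union $A^-(W'):=\bigcup_{0\le x<x(W')}A(W',x)$ has measure at most $1-\eta$.

We draw $\theta_1,\dots,\theta_N$ independently from $\sigma$. For fixed $W'$, all of them lie in $A^-(W')$ with probability at most $e^{-\eta N}$. Let $N$ be the least integer above $q\eta^{-1}\ln(30/\vartheta)$, which obeys the claimed bound. By the union bound we can fix the vectors so that no set $A^-(W')$ contains all of them.

Now let $x$ and $W$ be as in the statement, and let $W'$ be an approximant of $W$. The points of $W'$ with $\langle\theta_i,u\rangle>x$ lie outside $W$. Thus every $\theta_i$ belongs to $A:=A(W',x)$. This forces $x\ge x(W')$, and so $\sigma(A)\ge1-\eta$.

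Let $T$ be a maximal $\xi$-separated subset of $A$. It has at most $M$ elements. The set
\[
P:=\{u\in B:\langle\theta,u\rangle\le x\text{ for all }\theta\in T\}
\]
satisfies $\nu(W\setminus P)\le\vartheta+M\vartheta\le(2\xi)^m$. Its support function is at most $x+\xi$ on $A$ and at most $1$ on $S$. By (K2),
\[
\vr(W)\le\vr(P)+2\xi\le x+\xi+\eta(1-x)+2\xi.\qedhere
\]
\end{proof}

Next we turn these directions into an optimization problem. It is a multidimensional relative of the first example in \cite[Section~5]{BHS}. For radii $0<r<R$ let
\[
r_0:=r-\frac{2(R-r)}m,\qquad r_1:=r-\frac{R-r}m,
\]
and consider, with budget $\epsilon=R$,
\begin{equation}\label{eq:instance}
\min_{x\in[r_0,r_1]}\ (m+1)x+\|u\|\qquad\text{s.t.}\quad\langle\theta_i,u\rangle\le x,\quad i=1,\dots,N.
\end{equation}
Here $g(x,u)=\max_i\langle\theta_i,u\rangle-x$, and both $f$ and $g$ are jointly convex.

\begin{assumption}\label{ass:radial}
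The merit function has a density $\varphi(\|u\|)$, where $\varphi:[0,\infty)\to[0,\infty)$ is non-increasing and positive on $[0,R]$.
\end{assumption}

This includes the volume, the Gaussian measure and the uniform distribution on $RB$. Among all sets of a given volume, the centered ball then has the largest merit:
\begin{equation}\label{eq:bathtub}
V(W)\le V(\vr(W)B).
\end{equation}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Let $0<r<R$, $s:=r/R$ and $0<\beta\le1$. Suppose that $\vc(\W)\le q$, where
\begin{equation}\label{eq:hyp}
1\le q\le\frac{\beta\Lambda(s)}{C_0m^3\ell(s)}.
\end{equation}
Then $r_0>0$, and there is an instance \eqref{eq:instance} with $N\le Cqm^3\ell(s)$ such that, for every $V$ satisfying Assumption~\ref{ass:radial}:
\begin{itemize}
\item[(i)] $\OPT\ge V(RB)-\beta V(RB\setminus r_0B)$.
\item[(ii)] $\OPT(\W)\le V(rB)$.
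\item[(iii)] If $\W$ contains the balls around $0$, then every maximizer $(x^*,W^*)$ of the IROP over $\W$ satisfies $K(x^*)\subseteq rB$.
\end{itemize}
\end{theorem}
\begin{proof}
Scaling changes neither the VC dimension nor the form of the instance, so let $R=1$. With $h:=(1-s)/m$ we have $r_0=s-2h$ and $r_1=s-h$. If $r_0\le0$, then Lemma~\ref{lem:cap}(b) with $s'=0$ gives $\Lambda(s)\le e$. This contradicts \eqref{eq:hyp} for $C_0\ge1$. Hence $r_0>0$, and the same lemma gives $\Lambda(r_0)\ge\Lambda(s)/e$.

We take the vectors of Lemma~\ref{lem:urysohn} for
\[
\eta:=\frac1{2(m+1)(m+2)},\qquad\xi:=\frac h{6(m+1)}.
\]
Their number is $N\le C_1qm^3\ell(s)$ with an absolute constant $C_1\ge1$, and we set $C_0:=eC_1$. The nominal value is $f^*=(m+1)r_0$. Since $1-(m+1)h=r_1$, we obtain
\begin{equation}\label{eq:Kx}
K(x)=\{u:\|u\|\le r_1+(m+1)(r_1-x),\ \langle\theta_i,u\rangle\le x\text{ for all }i\}\subseteq B.
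\end{equation}

The set $K(r_0)$ arises from $B$ by removing $N$ caps. It contains $r_0B$. By Lemma~\ref{lem:cap}(a), each sphere with radius in $(r_0,1]$ loses at most the fraction $N/\Lambda(r_0)\le eN/\Lambda(s)\le\beta$. Integration over the radius proves (i).

Let $(x,W)$ be feasible with $W\in\W$. As $1-x\le(m+2)h$, Lemma~\ref{lem:urysohn} gives
\begin{equation}\label{eq:key}
\vr(W)\le x+\frac h{m+1}.
\end{equation}
The right-hand side is at most $r_1+h=s$, so (ii) follows from \eqref{eq:bathtub}.

Finally, $K(r_1)=r_1B$. In the situation of (iii) we therefore have $V(W^*)\ge V(r_1B)$, and \eqref{eq:bathtub} implies $\vr(W^*)\ge r_1$. By \eqref{eq:key}, $(m+1)(r_1-x^*)\le h$. Now \eqref{eq:Kx} shows that $K(x^*)\subseteq(r_1+h)B=sB$.
\end{proof}

The resilience radius of this instance, that is, the largest radius of a covered ball around $0$, equals $r_1$. Thus a cover space satisfying \eqref{eq:hyp} improves on the centered balls by at most $(R-r)/m$ in volume radius.

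\section{Optimal choice of cover space}\label{sec:upper}

We now show that the scenario hulls come close to Theorem~\ref{thm:lower}. We treat the volume, the Gaussian measure and general log-concave distributions in turn.

\subsection{The volume}

For $V=\vol$ and $0<\rho<1$, let $q_{\vol}(\rho)$ be the least VC dimension of a cover space with $\OPT(\W)\ge\rho\,\OPT$ for all convex instances with $\OPT<\infty$.

\begin{theorem}\label{thm:volume}
For all $m\ge2$ and $0<\rho<1$, with $s:=\rho^{1/m}$,
\[
\frac{\Lambda(s)}{Cm^4\ell(s)}\ \le\ q_{\vol}(\rho)\ \le\ Cm^5\ell(s)^2\Lambda(s).
\]
The upper bound is attained by $\Hull_N$ with $N\le Cm^2\ell(s)\Lambda(s)$.
\end{theorem}

Note that $\Lambda(s)=(1-\rho^{2/m})^{-(m-1)/2}$ and $\ell(s)\le\ln\frac{2m^2}{1-\rho}$.

\begin{proof}
Let $\W$ secure the fraction $\rho$, and put $q:=\vc(\W)$. The family has more than one member, so $q\ge1$. Let $r:=s-(1-s)/m$. If $r\le0$, then $\Lambda(s)\le e$ by Lemma~\ref{lem:cap}(b), and the lower bound is trivial. Otherwise suppose that \eqref{eq:hyp} holds for the radii $r$ and $R=1$, with $\beta=1/(7m)$. Since $1-r_0\le3(1-s)$, the instance of Theorem~\ref{thm:lower} satisfies
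\begin{align*}
\OPT/\vol(B)&\ge1-\beta m(1-r_0)>1-\tfrac12(1-s),\\
\OPT(\W)/\vol(B)&\le r^m\le\rho e^{-(1-s)}\le\rho\bigl(1-\tfrac12(1-s)\bigr).
\end{align*}
This is a contradiction. Hence $q>\Lambda(r)/(7C_0m^4\ell(r))$. The lower bound follows from $\Lambda(r)\ge\Lambda(s)/e$ and $\ell(r)\le\ell(s)$.

For the upper bound let $\xi:=(1-s)/m$, and let $T$ be a $\xi$-net of $S$ with at most $(3/\xi)^m$ points. Draw $d_1,\dots,d_N$ independently from $\sigma$. By Lemma~\ref{lem:cap}, a fixed $\theta\in T$ satisfies $\max_i\langle\theta,d_i\rangle<s+\xi$ with probability at most $\exp(-N/(2em\Lambda(s)))$. So for some $N\le Cm^2\ell(s)\Lambda(s)$ there is a choice for which this happens for no $\theta\in T$. The convex hull of these points has support function at least $s$, and therefore contains $sB$.

A set $K(x)\ni0$ of finite positive volume is a convex body. By (K3) it contains a member of $\Hull_N$ of volume at least $\rho\vol(K(x))$. As $\ln(2N)\le Cm\ell(s)$, the claim follows from \eqref{eq:hull}.
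\end{proof}

\subsection{The Gaussian measure}

For a probability measure, the relevant instances are those in which a substantial probability can be covered. For $V=\gamma$ and $0<p<1$ we define the best coverage that can be guaranteed with dimension $q$:
\[
G_m(q,p):=\sup_{\vc(\W)\le q}\ \inf\{\OPT(\W):\text{convex instances with }\OPT\ge p\}.
\]
Let $I(t):=\frac12(t-1-\ln t)$. The Chernoff bound for the $\chi^2$-distribution gives $\gamma(\sqrt{tm}\,B)\le e^{-mI(t)}$ for $0<t<1$.

\begin{theorem}\label{thm:gauss}
For fixed $\alpha>0$ and $0<p<1$,
\[
\lim_{m\to\infty}\frac1m\ln G_m(e^{\alpha m},p)=-I(1-e^{-2\alpha}).
\]
This rate is attained by scenario hulls.
\end{theorem}
\begin{proof}
Put $t:=1-e^{-2\alpha}$. First let $t<\tau<1$, and choose $\zeta>0$ with $\tau/(1+\zeta)>t$. For $r^2=\tau m$ and $R^2=(1+\zeta)m$, the number $\Lambda(r/R)$ exceeds $e^{\alpha m}$ by an exponential factor. Hence Theorem~\ref{thm:lower} applies with $\beta=(1-p)/2$ for all large $m$. Since $\gamma(RB)\to1$, it yields instances with $\OPT\ge p$ and $\OPT(\W)\le e^{-mI(\tau)}$. Letting $\tau\downarrow t$ bounds the limit superior.

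For the converse let $0<\tau<t$, and let $0<\zeta<1$ be so small that
\begin{equation}\label{eq:zeta}
\zeta-\tfrac12\ln(1-\tau)<\alpha.
\end{equation}
An instance with $\OPT\ge p$ has a set $K=K(x)\ni0$ with $\gamma(K)\ge p/2$. We construct a large set $A$ whose points lie deep inside $K$.

Let $Y$ and $Z$ be independent centered Gaussian vectors with covariances $\tau\,\mathrm{Id}$ and $(1-\tau)\,\mathrm{Id}$. Then $Y+Z$ and $Y-Z$ have law $\gamma$ and cross-covariance $(2\tau-1)\,\mathrm{Id}$. By (K5), both lie in $K$ with probability at least $\kappa:=(p/2)^{2/(1-|2\tau-1|)}$, which does not depend on $m$. Let $E$ be the set of pairs $(y,z)$ that satisfy, for both signs,
\begin{gather*}
y\pm z\in K,\qquad\|y\pm z\|^2\le(1+\zeta)m,\\
\|y\|^2\ge(1-\zeta)\tau m,\qquad\|z\|^2\ge(1-\zeta)(1-\tau)m.
\end{gather*}
By the law of large numbers, $\Prob((Y,Z)\in E)\ge\kappa/2$ for all large $m$, uniformly in $K$. The set
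\[
A:=\{y:\Prob((y,Z)\in E)\ge\kappa/4\}
\]
therefore satisfies $\Prob(Y\in A)\ge\kappa/4$. At a point $y\in A$, the density of $\gamma$ divided by the density of $Y$ is
\[
\tau^{m/2}\exp\Bigl(\frac{1-\tau}{2\tau}\|y\|^2\Bigr)\ge e^{-mI(\tau)-\zeta m/2}.
\]
Consequently,
\begin{equation}\label{eq:A}
\gamma(A)\ge\tfrac\kappa4\,e^{-mI(\tau)-\zeta m/2}.
\end{equation}

Now fix $y\in A$ and a closed halfspace $H\ni y$. For every $z$, at least one of the points $y\pm z$ lies in $H$. Both $E$ and the law of $Z$ are invariant under $z\mapsto-z$. Hence
\[
\Prob\bigl((y,Z)\in E,\ y+Z\in H\bigr)\ge\kappa/8.
\]
At a point $y+z$ with $(y,z)\in E$, the density of $\gamma$ divided by the density of $y+Z$ is
\[
(1-\tau)^{m/2}\exp\Bigl(\frac{\|z\|^2}{2(1-\tau)}-\frac{\|y+z\|^2}2\Bigr)\ge(1-\tau)^{m/2}e^{-\zeta m}.
\]
It follows that $\gamma(K\cap H)\ge\eta:=\frac\kappa8(1-\tau)^{m/2}e^{-\zeta m}$.

We apply (K4) to $\gamma$ conditioned on $K$. This gives $N:=\lceil C\frac m\eta\ln\frac1\eta\rceil$ points of $K$ such that every closed halfspace meeting $A$ contains one of them. By the separation theorem, their convex hull contains $A$. Thus $\OPT(\Hull_N)\ge\gamma(A)$. By \eqref{eq:hull} and \eqref{eq:zeta}, $\vc(\Hull_N)\le e^{\alpha m}$ for large $m$. We conclude from \eqref{eq:A} by letting $\zeta\downarrow0$ and then $\tau\uparrow t$.
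\end{proof}

\subsection{Log-concave distributions}

According to Theorem~\ref{thm:gauss}, no exponential dimension secures a constant probability. The last result identifies the dimension that does, and shows that a different log-concave distribution does not help. Let $q_V(\delta)$ be the least VC dimension of a cover space with $\OPT(\W)\ge\OPT-\delta$ for all convex instances. The proof is given in the appendix.

\begin{theorem}\label{thm:logconcave}
Let $V$ be a probability measure with a log-concave density and mean $0$, and let $2^{-m}\le\delta\le1/8$. Then
\[
\Bigl(\frac{c\sqrt m}\delta\Bigr)^{(m-1)/2}\le q_V(\delta)\le\Bigl(\frac{Cm}\delta\Bigr)^{(m-1)/2}.
\]
For the Gaussian measure, $q_V(\delta)\le(C\sqrt m/\delta)^{(m-1)/2}$. For the uniform distribution on $B$, $q_V(\delta)\ge(cm/\delta)^{(m-1)/2}$. Both upper bounds are attained by scenario hulls.
\end{theorem}

\section{Comparison to other approximation results}\label{sec:comparison}

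The approximation of convex sets has been studied for particular shapes and for errors on both sides of the boundary. We explain what our results take from this work and what they add.

\subsection{Approximation by polytopes}

B\'ar\'any and F\"uredi \cite{BF} showed that polytopes with few vertices fill only a small part of a ball. Nasz\'odi, Nazarov and Ryabogin \cite{NNR} gave fine approximations of arbitrary convex bodies, and \cite{GHK} contains recent results for the ball. Lower bounds of this kind concern one family of shapes. They do not restrict general cover spaces, since the hard body, the ball, needs only one design variable. Theorem~\ref{thm:lower} shows that essentially the same obstruction is present for every family of bounded VC dimension.

The upper bounds in Theorems~\ref{thm:volume} and \ref{thm:logconcave} are short consequences of \cite{Mac} and \cite{NNR}. In Theorem~\ref{thm:gauss} we build the polytope from a net for halfspaces, as Nasz\'odi \cite{Nas} does for the volume. Bounding the depth of a point by reflection is the idea behind Macbeath regions, see \cite{BL}.

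\subsection{Two-sided approximation}

For fixed $m$, the metric entropy of convex sets in a ball is of order $\delta^{-(m-1)/2}$ \cite{Dud,Bro}. Together with (K1), this already gives the exponent of $\delta$ in our bounds, up to a logarithm. Our contribution is the dependence on $m$ and the range in which only a small part of the optimum is retained.

For the Gaussian measure, Klivans, O'Donnell and Servedio \cite{KOS} constructed $2^{2^{\Omega(\sqrt m)}}$ convex sets at constant distance from each other. This forces a VC dimension of $2^{\Omega(\sqrt m)}$ for a small constant error, which is the strongest earlier bound for general families that we know of. De, Nadimpalli and Servedio \cite{DNS} use the VC dimension to obtain related lower bounds for intersections of halfspaces.

Two-sided arguments cannot go much further. By \cite{KOS}, every convex set is approximated to any fixed accuracy by a sublevel set of a polynomial of degree $O(\sqrt m)$, and these sets have VC dimension $m^{O(\sqrt m)}$. Theorem~\ref{thm:logconcave} gives $m^{m/4}e^{O(m)}$ instead. The gap is caused entirely by the requirement of the IROP that \emph{every} scenario in $W$ be covered.

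Cutting with random halfspaces goes back to Nazarov \cite{Naz}, and counting arguments against short descriptions of polytopes were used by Rothvo{\ss} \cite{Rot}. Lemma~\ref{lem:urysohn} combines these two ideas with Urysohn's inequality.

\section{Examples}\label{sec:examples}

We illustrate the bounds for cover spaces of polynomial and of exponential size.

\subsection{Tractable uncertainty sets}

Let $\W$ consist of all sets given by polynomially many polynomial inequalities of bounded degree, with all coefficients as design variables. It contains all balls, ellipsoids, boxes and polyhedra of that size. By \eqref{eq:GJ}, $\vc(\W)\le m^a$ for a constant $a$. We may also admit all sets with a linear, conic quadratic or semidefinite representation of polynomial size, because eliminating the auxiliary variables leaves $\ln(\Delta b)$ polynomial in $m$ \cite{Ren,GJ}.

Take $V=\gamma$, $R=2\sqrt m$, $r^2=16(a+4)\ln m$ and $\beta=1/200$. Then $\Lambda(r/R)\ge e^{r^2/16}=m^{a+4}$, so \eqref{eq:hyp} holds for large $m$. We obtain an instance with one decision variable and polynomially many constraints for which
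\[
\OPT\ge0.99\qquad\text{and}\qquad\OPT(\W)\le\Bigl(\frac{16e(a+4)\ln m}m\Bigr)^{m/2}.
\]
By Theorem~\ref{thm:lower}(iii), the second bound also holds for the true probability $\gamma(K(x^*))$ of every optimal decision. So the cover space does not merely underestimate the coverage. It selects the wrong decision.

The instance cannot be much smaller than the cover space. The intersections of a ball with $N$ halfspaces form a cover space of dimension at most $CmN\ln(2N)$, and it is lossless for all instances \eqref{eq:instance} with $N$ constraints.

\subsection{Exponentially large cover spaces}

Suppose that we can afford the VC dimension $2^m$. By Theorem~\ref{thm:volume}, the best fraction of the optimal volume that can be guaranteed is $(\sqrt3/2+o(1))^m$. Under the Gaussian measure, on instances with $\OPT\ge0.99$, the best guaranteed probability is $(e^{-I(3/4)}+o(1))^m$, where $e^{-I(3/4)}\approx0.981$.

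To secure half of the optimal volume, the necessary and sufficient dimension is $(m/\ln4)^{m/2}$, up to a polynomial factor in $m$. Finally, letting $\rho\to1$ in Theorem~\ref{thm:volume} shows that for the volume no cover space of finite VC dimension is lossless, already for $m=2$.

\section{Conclusion}

For problems that are convex in the uncertainty, we have bounded the loss caused by fixing a cover space of given VC dimension in advance. Section~\ref{sec:lower} gave a lower bound for all such cover spaces. Section~\ref{sec:upper} showed that convex hulls of scenarios are nearly optimal for the volume and for the Gaussian measure. Hence methods for many uncertain parameters must adapt the cover space to the instance, exploit more structure than convexity, or tolerate some uncovered scenarios.

Several questions remain. Our hard instances are obtained by a random choice, and an explicit construction would be of interest. We also do not know whether the Gaussian bounds can be matched up to polynomial factors, as they are for the volume. A Gaussian analogue of Macbeath's theorem would be a natural step in this direction.

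\appendix
\section{Proof of Theorem~\ref{thm:logconcave}}

We need two further results.
\begin{itemize}
\item[(K6)] \emph{Thin-shell and slicing theorems} \cite{KL2,KL1}. If $U$ has a log-concave density, mean $0$ and identity covariance, then $\mathbb E(\|U\|-\sqrt m)^2\le C$ and the density is at most $C^m$.
\item[(K7)] \emph{Fine approximation} \cite{NNR}. Let $L$ be a convex body with centroid $z$, and let $0<\lambda<1/2$. There is a polytope $P$ with at most $(C/\lambda)^{(m-1)/2}$ vertices and $(1-\lambda)L+\lambda z\subseteq P\subseteq L$.
\end{itemize}
Since $\delta\ge2^{-m}$, factors polynomial in $m$ and $\ln(1/\delta)$ can be absorbed into the constants $c$ and $C$ of the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:logconcave}]
\emph{i) The general lower bound.} Let $\W$ have additive error at most $\delta$, and put $q:=\vc(\W)$. One set cannot serve both $K=\R^m$ and a halfspace through $0$ of measure $1/2$. Hence $q\ge1$, and by decreasing $c$ we may assume that $m$ is large. After a linear change of variables, $V$ has identity covariance.

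By (K6) there is an absolute constant $C_2\ge1$ such that the shell $\bigl|\|u\|-\sqrt m\bigr|\le C_2$ has measure at least $1/2$. It contains $\lfloor1/(8\delta)\rfloor\ge1/(16\delta)$ disjoint shells of measure exactly $4\delta$. One of them, $\Sigma=\{u:a<\|u\|\le b\}$, has width at most $w:=32C_2\delta$. For large $m$ we have $a\ge w$ and $b\le2\sqrt m$.

We partition $\Sigma$ into $M\le(1+4b/w)^m$ non-empty Borel cells of diameter at most $w$. For each cell $Q$, let $\theta_Q$ be the direction of one of its points. Then $Q$ lies in the cap
\[
D_Q:=\{u\in bB:\langle\theta_Q,u\rangle>a-w\}.
\]
This cap lies in a cylinder of height $2w$ and radius $2\sqrt{bw}$. The $(m-1)$-dimensional unit ball has volume at most $(C/\sqrt m)^{m-1}$. So the density bound in (K6) gives
\[
V(D_Q)\le\delta\,\omega,\qquad\text{where }\omega:=(C\delta/\sqrt m)^{(m-1)/2}.
\]

Let $\mu$ be $V$ conditioned on $\Sigma$, and take $\W'$ from (K1) with $\vartheta:=1/(16M)$. Call a cell $Q$ \emph{heavy} for $W'$ if $\mu(W'\cap Q)>\vartheta$. We draw $N$ cells independently with the probabilities $\mu(Q)$. If the heavy cells of $W'$ have total measure at least $1/8$, then all of them are missed with probability at most $e^{-N/8}$. Let $N$ be the least integer above $8q\ln(480M)$, so that $N\le Cqm^2$. Then some draw contains a heavy cell for each such $W'\in\W'$. Remove the caps $D_Q$ of the drawn cells from $bB$. The remaining set $K$ is closed and convex, contains $0$ and satisfies
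\[
V(K)\ge V(aB)+4\delta-N\delta\omega.
\]

Let $W\in\W$ be contained in $K$, with approximant $W'$. Since $W$ misses the drawn cells, none of them is heavy for $W'$. The heavy cells of $W'$ thus have total measure below $1/8$, and
\[
\mu(W)\le\vartheta+\tfrac18+M\vartheta\le\tfrac14.
\]
Hence $V(W)\le V(aB)+\delta$. As the error on $K$ is at most $\delta$, we get $N\omega\ge2$. Therefore $q\ge c/(m^2\omega)$, which proves the bound.

\emph{ii) The general upper bound.} Let $\phi$ be the upper semicontinuous version of the density, with its maximum at $u_0$. Log-concavity gives
\[
\int\sqrt{\phi(u)\phi(u_0)}\,du\le\int\phi\Bigl(\frac{u+u_0}2\Bigr)du=2^m.
\]
So the complement of the compact convex set $F:=\{\phi\ge e^{-6m}\phi(u_0)\}$ has measure at most $e^{-3m}2^m\le\delta/2$.

Given $K=K(x)\ni0$, let $L:=K\cap F$. If $L$ has no interior points, then $W=\{0\}$ suffices. Otherwise take $P$ from (K7) with $\lambda:=\delta/(14m)$. For $u\in L$ we have
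\[
\phi((1-\lambda)u+\lambda z)\ge\phi(u)^{1-\lambda}\phi(z)^\lambda\ge e^{-6m\lambda}\phi(u).
\]
Consequently,
\[
V(P)\ge(1-\lambda)^me^{-6m\lambda}V(L)\ge V(L)-7m\lambda\ge V(K)-\delta.
\]
The convex hull of $P$ and $0$ lies in $K$, and the bound follows from \eqref{eq:hull}.

\emph{iii) The Gaussian measure.} We repeat ii) with $F:=3\sqrt m\,B$ and $\lambda:=\delta/(4\sqrt m)$. The complement of $F$ has measure at most $e^{-mI(9)}\le\delta/2$. We have $\gamma((1-\lambda)L+\lambda z)=\gamma'(L)$, where $\gamma'$ is the law of $(U-\lambda z)/(1-\lambda)$ for $U\sim\gamma$. Since $\|z\|\le3\sqrt m$, the relative entropy of $\gamma$ with respect to $\gamma'$ is
\[
\tfrac m2\bigl((1-\lambda)^2-1-2\ln(1-\lambda)\bigr)+\tfrac12\lambda^2\|z\|^2\le6m\lambda^2.
\]
By Pinsker's inequality, $\gamma(P)\ge\gamma(L)-\sqrt{3m}\,\lambda\ge\gamma(K)-\delta$. The bound again follows from \eqref{eq:hull}.

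\emph{iv) The uniform distribution on $B$.} Let $\W$ have additive error at most $\delta$ and dimension $q\ge1$. Take $R=1$, $r^m=1-3\delta$ and $\beta=1/6$, and suppose that \eqref{eq:hyp} holds. The function $y\mapsto1-(1-y)^m$ is concave on $[0,1]$ and vanishes at $0$. Hence $1-r_0^m\le(1+\frac2m)(1-r^m)\le6\delta$. Theorem~\ref{thm:lower} then gives $\OPT\ge1-\delta$ and $\OPT(\W)\le1-3\delta$, a contradiction. Thus $q>\Lambda(r)/(6C_0m^3\ell(r))$. Since $1-r^2\le10\delta/m$ and $1-r\ge3\delta/m$, the claim follows.
\end{proof}

\end{document}
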